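# The space cost of *k*-anonymity in mergeable sketches for bounded federated counts

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Hospitals can count the distinct patients matching a query by merging HyperLogLog (HLL) sketches. Tao, Weber and Yu computed how many HLL buckets fail to be *k*-anonymous among a hospital's $N$ patients: about 70% for $k=10$ and prevalence 0.1. We ask how much better any sketch can do when the count to be estimated is at most $\rho N$, for a fixed $\rho<1$.

**Results:** We study exactly mergeable sketches with a public random-oracle hash, for fixed $k$, small relative error $\varepsilon$ and large $N$. To keep the expected number of non-*k*-anonymous groups below a constant $\delta\le1$ at every prevalence, the optimal size is $\varepsilon^{-2/(1-\rho)}$ bits times an explicit power of $\log(1/\varepsilon)$. This is tight up to a constant factor and an additive $O(\varepsilon^{-2}\log\log N)$. If only one fixed prevalence $r<\rho$ needs protection, the optimal exponent drops to $2(1-r)/(1-\rho)$. Finally, if an accurate sketch is polynomially smaller than $\varepsilon^{-2/(1-\rho)}$, then at some query size it has probability at least 1/2 of revealing polynomially many matching patients with certainty.

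## 1 Introduction

Adding up hospital counts overestimates a cohort when patients visit several hospitals. Yu and Weber (2020) proposed that hospitals share HLL sketches instead (Flajolet *et al.*, 2007), since these merge without double counting. Tao *et al.* (2021) then gave formulas and algorithms for the expected number of buckets whose value is shared by fewer than $k$ patients of the hospital. They found that the fraction of such buckets is governed by the prevalence of the query, so enlarging the sketch does not reduce it.

Their analysis concerns one sketch, and leaves open how much of this exposure is necessary. Desfontaines *et al.* (2019) showed that no precise mergeable sketch satisfies their Bayesian notion of privacy at all large cardinalities. Differential privacy is possible with a secret hash (Dickens *et al.*, 2022), or with noise that accumulates under merging (Hehir *et al.*, 2023; Pagh and Stausholm, 2021). Bianchi *et al.* (2012) quantified the anonymity of Bloom filters over an enumerable universe. Without any privacy requirement, the space needed is quadratic in $1/\varepsilon$ (Indyk and Woodruff, 2003), and sharp constants are known for linearizable sketches (Jiang *et al.*, 2026; Pettie and Wang, 2021). To our knowledge, no earlier work proves a space cost for *k*-anonymity.

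For a rare disease, the count across the whole network may be well below the population of a single hospital. In this article, we show that exposure can then be almost eliminated, and we determine the price in space. We give two constructions, one for all prevalences and a polynomially smaller one for prevalences above a threshold. We also prove lower bounds against every mergeable sketch. These match the first construction up to a constant factor and the second up to a logarithmic factor, apart from an additive term that HLL also pays. Theorem 4.1 collects the bounds.

## 2 Materials and methods

### 2.1 Setting and summary

We use the setting of Tao *et al.* (2021). A hospital has a background population $A=\{1,\dots,N\}$. It releases a sketch of the set $B\subseteq A$ matching a query, where $B$ is chosen independently of the hash function. The attacker knows $A$, the hash function and the released sketch.

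Fix $k\ge2$ and $0<r<\rho<1$. The letters $c,C$ denote positive constants that depend only on $k,r,\rho$ and may change between occurrences, and $\asymp$ denotes equality up to such constants. Throughout, $\varepsilon$ is sufficiently small and $N\ge C\varepsilon^{-2}$.

Our bounds use a parameter $\lambda$, which in the constructions is the expected size of an anonymity group. Call $\lambda$ *admissible* if it exceeds a sufficiently large constant and is at most $2/((1-\rho)\varepsilon)$. Put
$$M=M(\lambda)=\frac{e^{\rho\lambda}}{\varepsilon^2\lambda^2}.$$
We will show that, when all prevalences are protected, size $M$ and risk $M\lambda^{k-1}e^{-\lambda}$ trace out the optimal tradeoff.

### 2.2 *k*-Anonymity and mergeable sketches

#### 2.2.1 High-level overview

An HLL bucket tells the attacker that at least one patient in a certain group matches the query. A general sketch has no buckets, but we can still count the minimal groups about which the attacker learns this.

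For the lower bounds, insert patients one at a time and track how many background patients could still change the sketch. A small sketch forces this number to be small early on. Accuracy requires it to be large after nearly $\rho N$ insertions. Anonymity makes it decay exponentially in between, because a typical change of state must absorb a whole group of patients.

#### 2.2.2 Formal description

A *mergeable sketch of size $s$* consists of:

- at most $2^s$ states, including an empty state;
- an associative, commutative and idempotent merge $\vee$, with the empty state as identity;
- a distribution $\mu$ on states, and an estimator.

Patients receive independent hashes $X_j\sim\mu$, and $S(B)=\bigvee_{j\in B}X_j$. The design may depend on all the numerical parameters. It may also depend on a public random seed, in which case independence is conditional on the seed. We treat the seed as attached to every state, free of charge. Write $x\le z$ if $x\vee z=z$.

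The sketch is *accurate* if, for every $1\le n\le\rho N$, its estimate for a set of $n$ patients lies within $\varepsilon n$ of $n$ with probability at least $9/10$.

An *explanation* of $B$ is a set $B'\subseteq A$ with $S(B')=S(B)$. A set $W\subseteq A$ is *incriminated* for $B$ if it meets every explanation. A *collision set* is a minimal incriminated set. Patient $j$ is *identified* in $B$ if $\{j\}$ is incriminated. The risk is
$$R_k(b)=\mathbb E\,\#\{\text{collision sets with fewer than }k\text{ members}\},\qquad |B|=b.$$

The *weight* of a set $D$ of states is $N\mu(D)$. Let $u(z)$ be the weight of $\{x:x\not\le z\}$. For $z\le z'$, the *step*
$$D(z,z')=\{x:x\le z',\ x\not\le z\}$$
has weight $u(z)-u(z')$.

**Lemma 2.1.**

*(i) If $z\le z'$, $S(B)\le z'$ and $S(B)\not\le z$, then the patients of $A$ hashed into $D(z,z')$ form an incriminated set.*

*(ii) If $W$ is incriminated for $B$, $B'\subseteq B$ and $W$ avoids $B\setminus B'$, then $W$ is incriminated for $B'$.*

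*(iii) If the explanations are the subsets of a set $\Gamma$ that meet each of $E_1,\dots,E_l$, then the collision sets are the minimal sets among the $\Gamma\cap E_i$.*

*Proof.* (i) The hashes in an explanation are all at most $z'$, and are not all at most $z$. (ii) An explanation of $B'$ avoiding $W$, together with $B\setminus B'$, would explain $B$ and avoid $W$. (iii) $W$ is incriminated exactly when $\Gamma\setminus W$ misses some $E_i$. □

By (iii), the collision sets of HLL are the sets $e_i$ of Tao *et al.* (2021), one for each non-empty bucket. Thus $R_k(b)$ extends their expected number of non-*k*-anonymous buckets.

### 2.3 Constraints from size, accuracy and anonymity

Write
$$S_n=S(\{1,\dots,n\}),\qquad v_n=\mathbb E\,u(S_n),\qquad d_n=u(S_n)-u(S_{n+1}).$$
Let $I_n$ indicate the event $S_{n+1}\ne S_n$. Then
$$\mathbb E I_n=v_n/N,\qquad v_n-v_{n+1}=\mathbb E[I_nd_n].\tag{1}$$

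The next two lemmas adapt known ideas. The first is an entropy version of the determining-pool bound of Cohen *et al.* (2026). The second quantifies the observation of Desfontaines *et al.* (2019) that a sketch which ignores most insertions is imprecise.

**Lemma 2.2.** *A sketch of size $s$ has $v_n\le sN/n$.*

*Proof.* Fix the seed. If $S_n=z$, all $n$ hashes are at most $z$, so $P(S_n=z)\le e^{-nu(z)/N}$. Hence $n\,\mathbb Eu(S_n)/N$ is at most the entropy of $S_n$, which is at most $s\ln2$. Now average over the seed. □

Set $n_2=\lfloor\rho N\rfloor$ and $n_1=\lfloor(1-3\varepsilon)n_2\rfloor$.

**Lemma 2.3.** *For an accurate sketch and $n<n_1$,*
$$\mathbb E\min\left\{1,\ C\varepsilon\sqrt{\frac{N\,u(S_n)}{n_1-n}}\right\}\ge\frac45 .$$

*Proof.* Since $(1+\varepsilon)n_1<(1-\varepsilon)n_2$, the laws of $S_{n_1}$ and $S_{n_2}$ have total variation distance at least $4/5$.

Condition on $S_n$, and put $q=u(S_n)/N$ and $a=n_1-n$. Only later hashes $x\not\le S_n$ affect the state. The conditional distance is therefore at most the distance between $\mathrm{Bin}(a,q)$ and $\mathrm{Bin}(a+n_2-n_1,q)$.

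By unimodality, adding one trial moves a binomial law by $q$ times its largest point probability. For $q\le1/2$ and at least $a$ trials, this is at most $C\sqrt{q/a}$. Summing over $n_2-n_1\le4\varepsilon N$ trials gives the stated bound on the conditional distance. For $q>1/2$, the minimum in the statement equals 1 because $N\ge\varepsilon^{-2}$. Averaging over $S_n$ finishes the proof. □

**Lemma 2.4.** *Let $\varphi_n(d)=P(\mathrm{Bin}(N-n-1,d/N)\le k-2)$. For $1\le b\le n+1\le N$,*
$$\mathbb E[I_n\varphi_n(d_n)]\le R_k(b)/b.$$

*Proof.* Say that $j\in B$ is *singled out* if some collision set with fewer than $k$ members meets $B$ in $j$ alone. Different singled-out patients have different such sets. By symmetry, each member of $B$ is singled out with probability at most $R_k(b)/b$.

Suppose $I_n=1$, and let $W$ consist of the patients hashed into $D(S_n,S_{n+1})$. It contains $n+1$ and none of $1,\dots,n$. By Lemma 2.1(i) and (ii), it is incriminated for $B=\{1,\dots,b-1,n+1\}$.

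Given the first $n+1$ hashes, $|W|<k$ has probability $\varphi_n(d_n)$. In that event, any collision set inside $W$ singles out $n+1$, because it must meet $B$. □

### 2.4 Lower bound on the size

**Theorem 2.5.** *Let $\lambda$ be admissible, and consider any accurate mergeable sketch of size $s$.*

*(a) If $R_k(b)\le\delta$ for all $b\le rN$, then $cM\le s+\delta\lambda^{1-k}e^\lambda$.*

*(b) If $R_k(\lfloor rN\rfloor)\le\delta$, then $cM\le se^{r\lambda}/\lambda+\delta\lambda^{1-k}e^\lambda$.*

*Proof.* Let $n_0=\lceil N/\lambda\rceil$ in case (a) and $n_0=\lfloor rN\rfloor$ in case (b). For $n_0\le n\le\rho N$, Lemma 2.4 with $b=\min(n+1,\lfloor rN\rfloor)$ gives
$$\mathbb E[I_n\varphi_n(d_n)]\le C\delta/n.\tag{2}$$

Put $t=n/N$ and $\lambda_t=\lambda+\ln t\in[\lambda/2,\lambda]$. We claim that for all $d\in[0,N]$,
$$d\ \ge\ \lambda_t-C\lambda^{2-k}e^{(1-t)\lambda_t}\varphi_n(d).\tag{3}$$
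Only the case $y=\lambda_t-d>0$ needs proof. Then $d^2\le CN$, and the binomial terms with 0 and $k-2$ successes give
$$\varphi_n(d)\ge c(1+d)^{k-2}e^{-(1-t)d}.$$
Since $(1+d)(1+y)\ge\lambda/2$, it follows that
$$\lambda^{2-k}e^{(1-t)\lambda_t}\varphi_n(d)\ \ge\ c\,\frac{e^{(1-\rho)y}}{(1+y)^{k-2}}\ \ge\ cy,$$
which proves (3).

We also have $e^{(1-t)\lambda_t}=t^{1-t}e^{(1-t)\lambda}\le2te^{(1-t)\lambda}$. Combining this with (1)–(3),
$$v_{n+1}\le\Big(1-\frac{\lambda_t}{N}\Big)v_n+\frac{C\delta}{N}\lambda^{2-k}e^{(1-t)\lambda}.$$
In terms of $a_n=v_ne^{\lambda n/N}$, this gives
$$a_{n+1}\le(N/n)^{1/N}a_n+\frac{C\delta}{N}\lambda^{2-k}e^\lambda .$$
The product of the factors $(N/n)^{1/N}$ over all $1\le n\le N$ is at most $e$. Therefore
$$a_n\le e\,a_{n_0}+C\delta\lambda^{2-k}e^\lambda .\tag{4}$$

Take $n=n_1-\lceil N/\lambda\rceil$, which is at least $n_0$. Lemma 2.3 and Jensen's inequality give $v_n\ge c/(\varepsilon^2\lambda)$. Since $\varepsilon\lambda\le C$, we have $\lambda n/N\ge\rho\lambda-C$. Thus $a_n\ge c\lambda M$.

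By Lemma 2.2, $a_{n_0}\le C\lambda s$ in case (a) and $a_{n_0}\le Cse^{r\lambda}$ in case (b). Substitute in (4) and divide by $\lambda$. □

### 2.5 Small sketches identify patients with constant probability

A large expectation could come from a rare, very bad hash function. The following theorem rules this out, at the cost of logarithmic factors.

**Theorem 2.6.** *Consider an accurate mergeable sketch of size $s\ge\varepsilon^{-2}$. Put $\ell=\ln(1/\varepsilon)$ and*
$$G=\varepsilon^{-2}(\varepsilon^2s)^{-(1-\rho)/\rho}\,\ell^{-4/\rho}.$$
*There is $b\le rN$ such that, with probability at least $1/2$, at least $\lfloor G/\ell^4\rfloor$ patients are identified in a query of size $b$.*

*Proof.* We may assume $G\ge\ell^4$, which implies $s\le\varepsilon^{-2/(1-\rho)}$. Put $\kappa=\ln(s/G)$. Then $1\le\kappa\le C\ell$ and $e^{\rho\kappa}=\varepsilon^2s\ell^4$. Let
$$h=\lceil N/\ell^3\rceil,\qquad Q=\lceil\ell^2\rceil,\qquad n_0=2Qh\in[2N/\ell,\,3N/\ell].$$

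Let $P_n$ be the set of patients $j>n$ who are identified in $\{1,\dots,n,j\}$, and let $p_n=|P_n|$. By Lemma 2.1(ii), these sets decrease with $n$.

A patient $j>n$ belongs to $P_n$ exactly when the other patients' hashes that are at most $S_n\vee X_j$ fail to merge to $S_n\vee X_j$. So $P_n$ depends on the first $n$ hashes only through $S_n$. Its members have $X_j\not\le S_n$, so $\mathbb Ep_n\le v_n$.

*Step 1: safe states.* For $n\le\rho N$ and $t=n/N$, call $z$ *safe at time $n$* if $P(p_n\ge G\mid S_n=z)\le0.9$. We show that a safe state has two properties.

- (A) Every increasing chain starting at $z$ has at most $CGe^{(1-t)\kappa}$ steps of weight in $[0.01,\kappa]$.
- (B) The set of $x\not\le z$ for which $D(z,z\vee x)$ has weight below $0.01$ has weight at most $CG$.

For (A), the steps of a chain are disjoint and contain none of the first $n$ hashes. If exactly one later patient lands in a step, that patient lies in $P_n$ by Lemma 2.1(i). For a step of the stated weight, this has probability at least $ce^{-(1-t)\kappa}$.

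Let $Y$ count these singly occupied steps. For two steps of probabilities $q,q'$, the joint probability of single occupancy is at most the product of the two marginal probabilities divided by $(1-q)(1-q')$. Hence
$$\operatorname{Var}Y\le\mathbb EY+C(\kappa/N)(\mathbb EY)^2.$$
If (A) failed with a large constant, Chebyshev's inequality would give $P(Y\ge G)>0.9$, contradicting safety.

For (B), let $a$ be the expected number of later patients hashed into that set, and suppose $a\ge\max(4G,100)$. With probability at least $0.96$ there are at least $a/2$ of them. Such a patient $j$ lies in $P_n$ unless another patient lands in $D(z,z\vee X_j)$, which has conditional probability at most $0.01$. By Markov's inequality, with probability at least $0.96$ this happens to fewer than $a/4$ of them. Then $P(p_n\ge G\mid S_n=z)\ge0.92$, again contradicting safety.

*Step 2: $P(p_{n_0}\ge G)\ge0.6$.* Suppose otherwise. Let $\tau$ be the first time in $[n_0,n_1]$ at which the state is unsafe, or $\infty$ if there is none. Since $p_n$ decreases, $P(p_{n_0}\ge G)\ge0.9\,P(\tau<\infty)$. Thus $P(\tau<\infty)\le2/3$.

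For $n_0\le n\le n_1$, define
$$U_n=\mathbb E\sum_{n\le j<\min(\tau,n_1)}I_j,\qquad \tilde v_n=\mathbb E\big[u(S_n)\mathbf 1\{n<\tau\}\big].$$
For $n<n_1$ we have $\tilde v_n=N(U_n-U_{n+1})$.

Apply (A) to the chain $S_n,S_{n+1},\dots$, and apply (B) at each time $j<\tau$. Together they show that changes with $d_j\le\kappa$ contribute at most $CGe^{(1-t)\kappa}$ to $U_n$. Since $u(S_n)\ge\sum_{j\ge n}d_j$,
$$N(U_n-U_{n+1})\ge\kappa\big(U_n-CGe^{(1-t)\kappa}\big).$$
Lemma 2.2 gives $U_{n_0}\le s\ell$. Multiplying the recurrence by $e^{\kappa(n+1)/N}$ and summing, we obtain
$$U_ne^{\kappa n/N}\le CU_{n_0}+C\kappa Ge^\kappa\le Cs\ell .$$

At $n'=n_1-2\lceil N/\ell\rceil$, this yields $U_{n'}\le Cs\ell e^{-\rho\kappa}=C\varepsilon^{-2}\ell^{-3}$. Hence some $n\in[n',n'+\lceil N/\ell\rceil)$ has $\tilde v_n\le\ell U_{n'}\le C\varepsilon^{-2}\ell^{-2}$. Lemma 2.3 now gives
$$\tfrac45\le P(\tau\le n)+C\varepsilon\sqrt{\ell\,\tilde v_n}\le\tfrac23+C\ell^{-1/2},$$
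which is false for small $\varepsilon$.

*Step 3: from potential to actual identification.* We may generate the process by first drawing all hashes and then inserting the patients in uniformly random order. Split $(Qh,2Qh]$ into $Q$ windows $(n,n+h]$. For one window, condition on the hashes and the first $n$ insertions, and suppose $p_n\ge G$.

The number of members of $P_n$ inserted during the window is hypergeometric, with mean $a=hp_n/(N-n)\ge G/\ell^3\ge\ell$. It is below $a/2$ with probability at most $4/\ell$.

Given that $j\in P_n$ is inserted in the window, it is accompanied by $h-1$ uniformly chosen other patients. By Lemma 2.1(ii), using $h$ others could only make identification less likely. So $j$ is identified at the end of the window with probability at least $P(j\in P_{n+h})$.

Put $f_n=1-p_{n+h}/p_n$, with $f_n=0$ if $p_n=0$. Under the conditioning, the expected number of inserted members of $P_n$ that end up unidentified is at most $a\,\mathbb Ef_n$. By Markov's inequality, this number reaches $a/4$ with probability at most $4\,\mathbb Ef_n$.

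Now remove the conditioning and use Step 2. The query formed by the first $n+h\le rN$ insertions identifies at least $G/(4\ell^3)\ge G/\ell^4$ patients with probability at least
$$0.6-4/\ell-4\,\mathbb Ef_n .$$
The sum of $f_n$ over the windows is at most $\sum_{i=1}^{p_{Qh}}1/i$. Its expectation is at most $1+\ln(1+v_{Qh})\le C\ell$, by Jensen's inequality and Lemma 2.2. Some window therefore has $\mathbb Ef_n\le C/\ell$, and for that window the probability is at least $1/2$. □

## 3 Algorithms

### 3.1 Counting empty cells

Both constructions use linear counting (Whang *et al.*, 1990). Suppose each of $n$ patients falls into each of $\nu$ disjoint cells with probability $p$. The *load* is $x=-n\ln(1-p)$, so an estimate of $x$ gives an estimate of $n$ with the same relative error. Empty cells are negatively correlated, so their number $Z$ satisfies
$$\mathbb EZ=\nu e^{-x},\qquad \operatorname{Var}Z\le\nu e^{-x}(1-e^{-x}).\tag{5}$$
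Let $\psi(x)=(e^x-1)/x^2$, a convex function on $(0,\infty)$.

**Lemma 3.1.** *If (5) holds and $\varepsilon x\le C$, then $|-\ln(Z/\nu)-x|\le\varepsilon x/3$ except with probability at most*
$$\frac{C\operatorname{Var}Z}{(\varepsilon x\,\mathbb EZ)^2}\le\frac{C\psi(x)}{\nu\varepsilon^2}.$$

*Proof.* It suffices that $|Z/\mathbb EZ-1|\le\min(1,\varepsilon x)/6$. Apply Chebyshev's inequality. □

### 3.2 Sketch S1: HLL with a capped and refined top level

The sparsely populated values of HLL are its high levels. We pool them, and then split the pool into equal cells that are just large enough. As a counting device, this resembles the multiresolution bitmap of Estan *et al.* (2006).

Each patient independently receives a uniform bucket in $\{1,\dots,m\}$, a level with $P(\text{level}\ge j)=2^{-j}$ for $j\ge0$, and a uniform slot in $\{1,\dots,w\}$. A non-empty bucket stores its maximum level if that is below $J$. Otherwise it stores the set of slots of its patients of level at least $J$. Sets merge by union and dominate all levels, so the sketch is mergeable, with $J+2^w$ states per bucket.

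Its *cells* are the pairs (bucket, level below $J$), together with $mw$ *fine cells* (bucket, slot) of probability $p=2^{-J}/(mw)$ each.

**Theorem 3.2.** *Let $\lambda$ be admissible and $N\ge C\lambda M$. With suitable parameters, S1 is accurate, with failure probability at most $1/20$, and has size at most $CM+C\varepsilon^{-2}\ln\ln N$. Moreover,*
$$\mathbb E\max_{B\subseteq A}\#\{\text{collision sets with fewer than }k\text{ members}\}\le CM\lambda^{k-1}e^{-\lambda}.$$

*Proof.* Take $m=\lceil C_1\varepsilon^{-2}\rceil$ for a large constant $C_1$. Let $J\ge0$ be maximal with $N2^{-J}\ge m\lambda\varepsilon^2M$, and let $w=\lfloor N2^{-J}/(m\lambda)\rfloor$. Then $\lambda\le\varepsilon^2M/2\le w\le2\varepsilon^2M$ and $\lambda\le Np\le\lambda+1$. The size bound follows from $J\le\log_2N$.

*Anonymity.* By Lemma 2.1(iii), every collision set of every query is the entire background population of one cell. A cell of probability $q\in[1/N,1/2]$ has fewer than $k$ background patients with probability at most $C(Nq)^{k-1}e^{-Nq}$.

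The fine cells therefore contribute at most $Cmw\lambda^{k-1}e^{-\lambda}$. The other cells of a bucket have $Nq=2^iwNp$ for $0\le i<J$, so they contribute at most $Cm\lambda^{k-1}e^{-\lambda}$ in total.

*Accuracy.* For $0\le j\le J$, let $Z_j$ count the buckets with no patient of level at least $j$. This count can be read from the sketch and has load $x_j=-n\ln(1-2^{-j}/m)$. Successive loads have ratio between 2 and $5/2$. The estimator applies linear counting at the least $j$ with $Z_j\ge m/2$, or to the fine cells if there is no such $j$.

Since $Z_j$ increases with $j$, two applications of Chebyshev's inequality show that, except with probability $C/m$, we have $Z_j<m/2$ whenever $x_j\ge1$ and $Z_j\ge m/2$ whenever $x_j\le1/2$. Outside that exception, only the following counts can be selected.

- At most three levels with $1/5<x_j<1$. Here $\psi(x_j)\le C$.
- Level 0, with $x_0<1$. Resampling one patient changes $Z_0$ with probability at most $2n/m$, and by at most 1. The Efron–Stein inequality gives $\operatorname{Var}Z_0\le n^2/m\le mx_0^2$.
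- The fine cells, if $x_J>1/2$. Their load then lies in $[1/(4w),\rho\lambda+2]$, where $\psi\le Cw$ by convexity.

By Lemma 3.1, each of these fails with probability at most $C/(m\varepsilon^2)$, with $C$ independent of $C_1$. A large $C_1$ makes the total at most $1/20$. □

### 3.3 Sketch S2: releasing only the empty blocks

Theorem 2.5(b) leaves room to save a factor of about $e^{r\lambda}$ when only prevalence $r$ must be protected. To achieve this, we let the anonymity groups overlap, so that there are many more groups than bits.

Start with a bitmap of $T\le N$ bits. Each patient sets at most one bit, and sets each given bit with probability $1/N$. This bitmap has only one background patient per bit on average, and it is never released.

The public seed specifies $m'$ independent *blocks*, each a list of $\lambda$ independent uniform bit positions. A block is *empty* if all its bits are zero. The state is the set of non-empty blocks, and states merge by union. In effect this is a Bloom filter whose hash patterns factor through a much shorter bitmap.

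There are at most $2^T$ states. Explicitly, the hospital can send the union $O$ of the empty blocks, since a block is empty exactly when it lies inside $O$.

To handle small counts, put $N'=\lfloor rN/(48\lambda)\rfloor$. Let $S'$ be an independent copy of S1, designed for population $N'$ with a fixed large constant in place of $\lambda$. Sketch S2 is the pair consisting of the block state and $S'$.

**Theorem 3.3.** *Let $\lambda$ be an admissible integer with $e^\lambda\ge\varepsilon^{-2}$, and let $N\ge C\lambda M$. With suitable parameters, S2 is accurate and has size at most*
$$C\varepsilon^{-2}e^{(\rho-r)\lambda}+C\varepsilon^{-2}\ln\ln N.$$
*It satisfies $R_k(b)\le CM\lambda^{k-1}e^{-\lambda}$ for every $b$ with $\lfloor rN\rfloor\le b\le N$.*

*Proof.* Take $m'=\lceil C_2M\rceil$ and $T=\lceil C_3\lambda^2m'e^{-r\lambda}\rceil$, with large constants $C_2,C_3$. Then $T\asymp\varepsilon^{-2}e^{(\rho-r)\lambda}$ and $\lambda^4\varepsilon^{-2}\le T\le N$. This gives the size bound.

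*Accuracy.* Suppose $\lfloor\rho N'/4\rfloor\le n\le\rho N$. The bitmap has load $x\in[c/\lambda,\rho+1/\lambda]$. Write its fraction of zeros as $e^{-x'}$. By Lemma 3.1, $|x'-x|\le\varepsilon x/3$ except with probability $C\lambda/(T\varepsilon^2)\le C/\lambda^3$.

Given such a bitmap, the number $Y$ of empty blocks is $\mathrm{Bin}(m',e^{-\lambda x'})$, with $c\le\lambda x'\le\rho\lambda+C$. By Lemma 3.1 again, $-\lambda^{-1}\ln(Y/m')$ is within $\varepsilon x'/3$ of $x'$, except with probability $CM/m'$. The resulting block estimate of $n$ has relative error at most $\varepsilon$ with probability at least $19/20$.

Output the block estimate if it is at least $\rho N'/2$, and the estimate of $S'$ otherwise. The block estimate never decreases as patients are added. So for $n<\lfloor\rho N'/4\rfloor$, it is below the threshold with probability at least $19/20$. For $n>\rho N'$, an accurate block estimate is above the threshold. In between, both estimates are accurate with probability at least $9/10$. This covers every $n\le\rho N$.

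*Anonymity.* Let $\Gamma$ be the set of patients of $A$ whose hashes are at most $S(B)$. The explanations are the subsets of $\Gamma$ that hit every non-empty block and every cell recorded by $S'$. By Lemma 2.1(iii), each collision set consists of the patients of $\Gamma$ in one such block or cell. In particular, there are always at most $CM$ collision sets.

The sketch $S'$ has at most $C\varepsilon^{-2}$ fine cells, and each receives at least $24\lambda$ members of $B$ in expectation. By a Chernoff bound, they all receive at least $k$, except with probability $C\varepsilon^{-2}e^{-3\lambda}\le e^{-\lambda}$. This exception adds at most $CMe^{-\lambda}$ to the risk. Outside it, $S'(B)$ is the top state, its cells give no small collision set, and $\Gamma$ contains every patient whose bit lies outside $O$.

Fix a block $F$. Let $O_F$ be the union of the *other* empty blocks, and let $Y_F$ be their number. Call a bit *usable* if some patient of $A$ sets it and it lies outside $O_F$. The set of usable bits is independent of $F$. If $F$ is non-empty, then $O=O_F$. So $F$ can give a small collision set only if it contains fewer than $k$ distinct usable bits.

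Indicators of empty bins are negatively associated, and so obey Hoeffding's inequality (Dubhashi and Ranjan, 1998). Except with probability $2e^{-2T/\lambda^2}$, the fraction of bits missed by $A$ is therefore at most $e^{-1}+1/\lambda$, and the fraction missed by $B$ is at most $e^{-r}+2/\lambda$.

Given such hashes, $Y_F$ is binomial with mean at most $Cm'e^{-r\lambda}\le T/(6\lambda^2)$. It exceeds $T/\lambda^2$ with probability at most $2^{-T/\lambda^2}$. Since $|O_F|\le\lambda Y_F$ and $T\ge\lambda^4$, the fraction of unusable bits is at most $e^{-1}+2/\lambda$, except with probability $e^{-\lambda}$.

Now reveal the entries of $F$ in order. If $F$ has $i<k$ distinct usable bits, then apart from their $i$ first occurrences, every entry is unusable or repeats one of them. The probability of this is at most
$$\sum_{i<k}\binom{\lambda}{i}\Big(e^{-1}+\frac2\lambda+\frac kT\Big)^{\lambda-i}\le C\lambda^{k-1}e^{-\lambda}.$$
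Summing over the $m'$ blocks proves the risk bound. □

## 4 Results

Let $s_{\rm all}$ be the least size of an accurate mergeable sketch with $R_k(b)\le\delta$ for all $b\le rN$. Let $s_r$ be the least size when this is required only at $b=\lfloor rN\rfloor$.

**Theorem 4.1.** *Fix $k\ge2$ and $0<r<\rho<1$. Suppose $L=\ln(1/(\delta\varepsilon^2))$ satisfies $C\le L\le1/\varepsilon$. Put*
$$\lambda=\frac{L+(k-3)\ln L}{1-\rho},$$
*and suppose $N\ge C\lambda M$.*

*(a) We have $cM\le s_{\rm all}\le CM+C\varepsilon^{-2}\ln\ln N$, where*
$$M\asymp\varepsilon^{-2}\,(\delta\varepsilon^2)^{-\rho/(1-\rho)}\,L^{((k-1)\rho-2)/(1-\rho)}.$$
*The upper bound protects every $b\le N$. For $\delta<1$, with probability at least $1-\delta$ no query at all has a collision set with fewer than $k$ members.*

*(b) If also $\delta\le1$, then $cT/L\le s_r\le CT+C\varepsilon^{-2}\ln\ln N$, where*
$$T=\varepsilon^{-2}\left(\frac{L^{k-3}}{\delta\varepsilon^2}\right)^{(\rho-r)/(1-\rho)}.$$

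*Proof.* The choice of $\lambda$ gives $\lambda\asymp L$, the stated formula for $M$, $T=\varepsilon^{-2}e^{(\rho-r)\lambda}$ and $\delta\asymp M\lambda^{k-1}e^{-\lambda}$.

For the lower bounds, apply Theorem 2.5 at $\lambda-K$, for a large constant $K$. The ratio of its $\delta$ term to $M(\lambda-K)$ is at most $Ce^{-(1-\rho)K}$. That term can therefore be absorbed into the left side, leaving $s_{\rm all}\ge cM$ and $s_r\ge c\lambda Me^{-r\lambda}\asymp T/L$.

For the upper bounds, apply Theorems 3.2 and 3.3 at $\lceil\lambda\rceil+K$. This brings the risk below $\delta$ and changes the size by a constant factor. In (b), $e^\lambda\ge e^L\ge\varepsilon^{-2}$, as Theorem 3.3 requires. The last claim in (a) follows from Markov's inequality. □

**Table 1.** Optimal exponent of $1/\varepsilon$ in the sketch size, for constant $\delta\le1$

| $\rho$ | No anonymity requirement | Prevalence $r=\rho/2$ protected | All prevalences protected |
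|---|---|---|---|
| 0.01 | 2 | 2.01 | 2.02 |
| 0.1 | 2 | 2.11 | 2.22 |
| 0.5 | 2 | 3 | 4 |
| 0.9 | 2 | 11 | 20 |

For small $\rho$, the improvement over HLL is already large at practical sizes. With $N=10^6$, $m=1000$ and prevalence 0.1, Tao *et al.* (2021, Table 2) report about 708 non-10-anonymous buckets.

Take S1 with the same $m$ and $J=w=3$, so that each bucket fits in four bits. Its 3000 fine cells hold 41.7 background patients on average. Summing binomial tails, the expected number of cells with fewer than 10 patients is below $4\times10^{-6}$, and this bounds the risk of all queries at once. At a count of $10^5$, the first-order standard error of linear counting is $\sqrt{\psi(x)/3000}\approx3.5\%$, compared with 3.3% for HLL. The cost is that this sketch saturates on much larger counts.

## 5 Discussion

The bound $\rho N$ applies to the merged count across the network. For S1, $N$ can be taken to be the smallest hospital population, since a larger background only adds patients to each cell.

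Some bound on the count is necessary. Lemma 2.3 holds equally for a fixed $\rho>1$, and then gives $v_{N-1}\ge c\varepsilon^{-2}$. Lemma 2.4 with $n=N-1$ yields $R_k(b)\ge cb/(N\varepsilon^2)$, whatever the size of the sketch.

S2 gives no anonymity guarantee below its design prevalence. Its separation from S1 shows that certifying a sketch at one prevalence can be misleading. For constant $\delta\le1$ and $N$ a sufficiently large polynomial in $1/\varepsilon$, S2 is safe at prevalence $r$. Yet by Theorem 2.6 it is likely to identify polynomially many patients at some smaller prevalence.

The guarantees share the limits of *k*-anonymity. They concern one release at a time and do not prevent an attacker from ruling patients out or using side information. The lower bounds do not cover protocols that add noise, keep the hash secret, or edit the sketch after inspecting the background population.

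## 6 Conclusion

When counts are at most a fixed fraction $\rho<1$ of the background population, the exposure computed for HLL by Tao *et al.* can be almost eliminated while keeping exact mergeability. For fixed $k$ and constant risk, the exponent of $1/\varepsilon$ in the optimal size rises from 2 to $2/(1-\rho)$, or to $2(1-r)/(1-\rho)$ if only prevalence $r$ is protected. We have not determined the leading constants, the behavior for growing $k$, or the remaining factor $L$ in Theorem 4.1(b).
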